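# A short convergence proof for the nonmonotone semismooth inexact Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the global convergence theorem of Bonettini and Tinti for a nonmonotone inexact Newton method applied to a semismooth system $F(x)=0$. The proof uses one minimal index, one rejected steplength and one invariant ball. We keep the four assumptions of the theorem and remove its restriction $2\beta<1-\eta_{max}$ on the parameters. The original proof also uses a Lipschitz property of $F$ along the iterates, for which we substitute uniform continuity of $\|F\|$ on the set of iterates. This condition is necessary for the conclusion. We show that it follows from the four assumptions when the memory parameter is at most two, and that it cannot be omitted for any larger memory.

**Keywords:** Semismooth Equations, Inexact Newton Methods, Nonmonotone Line Search, Global Convergence.

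## 1 Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb{R}^n\to\mathbb{R}^n$ is locally Lipschitz. Inexact Newton methods for (1) solve each linearized system only up to a tolerance. For smooth $F$, their local theory is due to [3] and their global theory to [4]. Nonsmooth versions are studied in [11] and [5].

In a nonmonotone method, progress is measured against the worst of the recent values, as proposed in [7]. Given an integer $N\ge 0$, we use the Euclidean norm and write

$$r_k=\|F(x_k)\|,\qquad R_k=\max_{0\le j\le \min(N,k)} r_{k-j}.$$

Bonettini [1], for smooth systems, and Bonettini and Tinti [2], for semismooth ones, use $R_k$ both in the tolerance of the linear solver and in the line search. The main result of [2] is its Theorem 3.2. It states that, under four assumptions A1–A4, a semismooth and BD-regular accumulation point $x_*$ solves (1) and is the limit of the whole sequence.

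The proof in [2] splits into two cases, according to the behaviour of the steplengths near $x_*$. One case requires the technique of Grippo, Lampariello and Lucidi [7]. Two limit relations are proved by simultaneous induction, going backwards from the indices where $R_k$ is attained, and the steps are then summed to connect those indices with $x_*$. A separate theorem, based on a local error bound, gives the convergence of the iterates.

The same induction is used in recent analyses of the maximum rule; see [9, Proposition 4.1], [10, Lemma 3.7] and [8, Proposition 4.1]. The simplified analysis of smooth minimization in [6] covers this rule by quoting the fact that the function values and the reference values have the same limit.

We keep the one-step observation underlying [7]: a step that ends close to the reference value must be short. We apply it just once, to the first such step after a visit to $x_*$. This removes the case distinction, the simultaneous induction and the summation of steps. The usual argument on the last rejected steplength, also used in [2], then gives $R_k\to0$, and it does so for every $\beta\in(0,1)$. Finally, the classical local Newton estimate (see [3], [11]) and the convexity of a ball replace the separate convergence theorem.

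One hypothesis has to be made explicit. To pass from its formula (33) to (34), the proof in [2] applies a Lipschitz property of $F$ to iterates that are not known to be bounded. We need less, namely that $\|F\|$ be uniformly continuous on the set of iterates; a condition of this kind also appears in [9]. Every convergent sequence satisfies it, so our proof covers every instance in which the conclusion of [2, Theorem 3.2] is true. If that theorem is read with local Lipschitz continuity alone, it is true for $N\le2$ and false for $N\ge3$.

Section 2 recalls two standard facts on semismooth functions. Section 3 contains the algorithm, the theorem and its complete proof. Section 4, which that proof does not need, examines the continuity condition.

## 2 Semismooth functions

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be locally Lipschitz.

**Definition 2.1** ([13]) The *B-subdifferential* $\partial_BF(x)$ is the set of limits of Jacobians $F'(y_i)$, where $y_i\to x$ and $F$ is differentiable at each $y_i$. The function $F$ is *BD-regular* at $x$ if $\partial_BF(x)$ contains no singular matrix.

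**Definition 2.2** ([14]) The function $F$ is *semismooth* at $x$ if, for each $v\in\mathbb{R}^n$, the products $Zv'$, with $Z$ in the convex hull of $\partial_BF(x+tv')$, have a limit as $v'\to v$ and $t\downarrow0$.

The only results we quote are the following two. Both concern the function $F$ alone, and both are also quoted in [2].

**Proposition 2.1** ([13]) Let $F$ be BD-regular at $x_*$. There is $K>0$ such that, for all $x$ near $x_*$, every $H\in\partial_BF(x)$ is invertible with $\|H^{-1}\|\le K$.

**Proposition 2.2** ([12]) Let $F$ be semismooth at $x_*$ and let $\epsilon>0$. For all $x$ near $x_*$ and all $H\in\partial_BF(x)$,

$$\|F(x)-F(x_*)-H(x-x_*)\|\le\epsilon\|x-x_*\|.$$

## 3 The nonmonotone method

### 3.1 The line–search algorithm

The following is Algorithm 3.1 of [2], where $R_k$ is denoted by $\|F(x_{\ell(k)})\|$. The initial trial steplength $1$ is implicit there, and is written out here.

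**Algorithm 3.1**

**Step 1** Fix $x_0\in\mathbb{R}^n$, $\beta\in(0,1)$, $\eta_{max}\in(0,1)$ and $0<\theta_{min}<\theta_{max}<1$. Put $k=0$.

**Step 2** (Direction) Take $H_k\in\partial_BF(x_k)$, $\bar\eta_k\in[0,\eta_{max}]$ and $\bar s_k$ with

$$\|F(x_k)+H_k\bar s_k\|\le\bar\eta_kR_k. \tag{2}$$

**Step 3** (Backtracking) Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\theta_{min},\theta_{max}]$ until

$$\|F(x_k+\alpha\bar s_k)\|\le\bigl(1-\alpha\beta(1-\bar\eta_k)\bigr)R_k. \tag{3}$$

Call the accepted value $\alpha_k$.

**Step 4** Put $x_{k+1}=x_k+\alpha_k\bar s_k$, increase $k$ by one and return to Step 2.

An accumulation point means the limit of a subsequence. The theorem therefore concerns infinite runs, in which every backtracking loop has terminated.

### 3.2 Convergence analysis

Let $\Psi(x)=\frac12\|F(x)\|^2$.

**Theorem 3.1** Let $F$ be locally Lipschitz and let $\{x_k\}$ be an infinite sequence produced by Algorithm 3.1. Assume:

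**A1** $\{x_k\}$ has an accumulation point $x_*$ at which $F$ is semismooth and BD-regular.

**A2** Step 2 can be carried out for every $k$.

**A3** If, along an infinite index set $I$, $x_k\to x_*$, $\bar s_k$ converges and $0<\lambda_k\to0$, then

$$\lim_{k\in I}\frac{\Psi(x_k+\lambda_k\bar s_k)-\frac12R_k^2}{\lambda_k}\le\lim_{k\in I}F(x_k)^TH_k\bar s_k,$$

provided both limits exist.

**A4** The directions $\bar s_k$ are bounded along every subsequence on which $\alpha_k\to0$.

Then the conclusion "$F(x_*)=0$ and $x_k\to x_*$" holds if and only if

**(U)** $\|F\|$ is uniformly continuous on the set $\{x_k:k\ge0\}$.

In particular, the conclusion holds if $F$ is Lipschitz on this set, or if this set is bounded.

**Proof.** A convergent sequence lies in a compact set, so (U) is necessary. Assume (U) from now on. By (3),

$$r_{k+1}\le(1-c\,\alpha_k)R_k,\qquad c=\beta(1-\eta_{max})>0. \tag{4}$$

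Hence $R_k$ is nonincreasing and has a limit $L\ge0$. In parts a) and b) we suppose that $L>0$ and reach a contradiction.

*a) A minimal index.* The largest of $r_{k+1},\dots,r_{k+N+1}$ is $R_{k+N+1}$, which tends to $L$. Along a subsequence converging to $x_*$, this maximum occurs infinitely often in the same position. So there are $m\in\{0,\dots,N\}$ and an infinite index set $I$ such that

$$x_k\to x_*,\qquad r_{k+m+1}\to L\qquad(k\in I). \tag{5}$$

Choose such a pair $(m,I)$ with $m$ as small as possible, and take all limits along $I$.

Since $L>0$, inequality (4) at the index $k+m$ gives $\alpha_{k+m}\to0$. Then $x_{k+m+1}-x_{k+m}\to0$ by A4, and $r_{k+m}\to L$ by (U). If $m$ were positive, $(m-1,I)$ would also satisfy (5). Thus $m=0$, and we have shown that

$$x_k\to x_*,\qquad\alpha_k\to0,\qquad r_k\to L\qquad(k\in I).$$

*b) A rejected steplength.* For large $k\in I$ we have $\alpha_k<1$. The preceding trial value $\lambda_k\le\alpha_k/\theta_{min}$ therefore violates (3), and $\lambda_k\to0$. Squaring the violated inequality and using $(1-t)^2\ge1-2t$ gives

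$$\frac{\Psi(x_k+\lambda_k\bar s_k)-\frac12R_k^2}{\lambda_k}>-\beta(1-\bar\eta_k)R_k^2. \tag{6}$$

By (2) and $r_k\le R_k$,

$$F(x_k)^TH_k\bar s_k=-r_k^2+F(x_k)^T\bigl(F(x_k)+H_k\bar s_k\bigr)\le-r_k^2+\bar\eta_kR_k^2. \tag{7}$$

Along $I$, the directions $\bar s_k$ are bounded by A4. The left side of (6) is then bounded, because $\frac12R_k^2\ge\Psi(x_k)$ and $\Psi$ is Lipschitz near $x_*$. The left side of (7) is bounded by (2). After shrinking $I$, these three sequences converge and $\bar\eta_k\to\eta\le\eta_{max}$. Now A3 yields

$$-\beta(1-\eta)L^2\le-(1-\eta)L^2,$$

which contradicts $\beta<1$. Hence $L=0$, and $F(x_*)=0$ by continuity.

*c) An invariant ball.* Let $B$ be a closed ball with centre $x_*$ and radius $\delta>0$, so small that Proposition 2.1, and Proposition 2.2 with $\epsilon=1/(2K)$, apply on $B$. Choose $k_0$ with $x_{k_0}\in B$ and $KR_{k_0}\le\delta/2$. If $k\ge k_0$ and $x_k\in B$, the identity

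$$H_k(x_k+\bar s_k-x_*)=\bigl[F(x_k)+H_k\bar s_k\bigr]-\bigl[F(x_k)-H_k(x_k-x_*)\bigr]$$

shows that

$$\|x_k+\bar s_k-x_*\|\le KR_k+\tfrac12\|x_k-x_*\|\le\delta .$$

The point $x_{k+1}$ lies on the segment from $x_k$ to $x_k+\bar s_k$, so it belongs to $B$. Thus $x_k\in B$ for all $k\ge k_0$. Since $\delta$ can be taken arbitrarily small, $x_k\to x_*$. $\square$

Assumptions A1, A2 and A4 are those of [2]. Assumption A3 is stated there for arbitrary sequences, and we have kept only the instance along the iterates, which is the one used there too. The restriction $2\beta<1-\eta_{max}$ is not needed, since the same limiting forcing term appears in (6) and (7). In the application to Karush–Kuhn–Tucker systems in [2, Section 4], the iterates are assumed to lie in a compact set, so (U) holds.

## 4 The role of the continuity condition

We now ask when (U) follows from the other hypotheses. The first alternative below adapts an idea used by Jia and Wang [8] for proximal gradient methods: bounded steps keep the relevant iterates in a compact set.

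**Proposition 4.1** Let $F$ be locally Lipschitz and let an infinite run of Algorithm 3.1 satisfy A1–A4. If the steps $x_{k+1}-x_k$ are bounded, or if $N\le2$, then $F(x_*)=0$ and $x_k\to x_*$.

**Proof.** Condition (U) was used only in part a), where $L>0$, to obtain $r_{k+m}\to L$. If $\{x_{k+m}\}_{k\in I}$ is bounded, the uniform continuity of $F$ on compact sets gives the same limit. This boundedness is clear when the steps are bounded. It also holds when $m\le1$, since (2) and Proposition 2.1 give $\|\bar s_k\|\le2KR_0$ for large $k\in I$.

It remains to exclude $m=N=2$. In that case, by minimality, neither $r_{k+1}$ nor $r_{k+2}$ accumulates at $L$ along $I$. Since $\max(r_k,r_{k+1},r_{k+2})=R_{k+2}\to L$, it follows that $r_k\to L$ along $I$. Then (4) and A4 give $x_k-x_{k-1}\to0$ along $I$. So (5) holds with $m=0$ on the set $\{k-1:k\in I,\ k\ge1\}$, contrary to minimality. $\square$

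For larger memory, the iterates have time to leave $x_*$, regain a large residual by a short step in a distant region, and return.

**Proposition 4.2** For every $N\ge3$ there are a $C^\infty$ function $F:\mathbb{R}\to\mathbb{R}$ and a run of Algorithm 3.1 with $2\beta<1-\eta_{max}$ such that A1–A4 hold, $F(x_*)\ne0$ and $\{x_k\}$ is unbounded.

**Proof.** Put $p_j=2j+2^{-j}$ for $j\ge0$, and prescribe

$$\begin{aligned}
&F(0)=F'(0)=1,\\
&F(y)=1,\quad F'(y)=0 &&\text{for } y=-1,2,4,6,\dots,\\
&F(p_j)=2+2^{-j},\quad F'(p_j)=F(p_j)/p_j &&\text{for } j\ge0,\\
&F(2j+2^{-i})=4 &&\text{for } 0\le i<j.
\end{aligned}$$

These points are distinct, and each bounded interval contains finitely many of them. A locally finite sum of smooth functions with disjoint supports therefore realizes the data.

Take $\beta=1/8$, $\bar\eta_k=\eta_{max}=1/2$, the reduction factor $1/2$, and $x_0=p_0$. We claim that the algorithm can perform the cycles

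$$p_{j-1}\to0\to-1\to2j\to p_j,\qquad j=1,2,\dots,$$

with the directions $-p_{j-1}$, $-1$, $2j+1$ and $1$.

Since $N\ge3$, the point $p_{j-1}$ remains in the memory during the four iterations of cycle $j$. Hence $2+2^{1-j}\le R_k\le3$ throughout the cycle. The four linear residuals are $0,0,1,1$, so (2) holds. The first three steps end at points where $F=1$, and are accepted with $\alpha_k=1$. In the fourth, the trial values $2^{-i}$ with $i<j$ give $F=4$ and are rejected. The value $2^{-j}$ is accepted, because

$$\Bigl(1-\frac{2^{-j}}{16}\Bigr)R_k\ge2+2^{1-j}-\frac{3}{16}\,2^{-j}\ge F(p_j).$$

This proves the claim, and with it A2.

Assumption A1 holds at $x_*=0$, since $F$ is smooth and $F'(0)=1$. Assumption A3, also in its form for arbitrary sequences in [2], follows from $\frac12R_k^2\ge\Psi(x_k)$ and the mean value theorem. Assumption A4 holds because $\bar s_k=1$ whenever $\alpha_k<1$. Nevertheless $F(x_*)=1$ and the iterates are unbounded. $\square$
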